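# Linear regression with noise from a scale family: Exactly when is the MLE asymptotically normal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabdaoui and Leclerc proved that the maximum likelihood estimator (MLE) of the regression vector and the scale is asymptotically normal when the noise density is even, unimodal and smooth, with finite Fisher information. We replace their smoothness and information assumptions by a necessary and sufficient condition. Let $H(\theta)$ be the Hellinger distance produced by a perturbation $\theta$ of the parameter. In their framework, the MLE has a normal limit under some regular matrix normalization if and only if $H(2\theta)/H(\theta)\to2$ as $\theta\to0$, and it is then efficient. Sufficiency requires no symmetry, unimodality or differentiability of the density and no second moment of the covariates. The Fisher information may be infinite. As an application, we complete their comparison with the ordinary least squares estimator (OLSE) for three families of densities.

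Keywords: linear regression, maximum likelihood estimation, infinite Fisher information, domain of attraction

## 1 Introduction

### 1.1 Motivation and background

Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$Y=\beta_0^TX+s_0W.$$
The density $f$ of $W$ is known, while $\beta_0$ and $s_0>0$ are not. The main result of Balabdaoui and Leclerc (2025, Theorem 3), hereafter BL, is that the MLE $(\widehat\beta_n,\widehat s_n)$ is asymptotically normal at rate $\sqrt n$. Their assumptions (A1)–(A8) concern the design and the shape and tails of $f$. Their assumptions (A9)–(A11) ask for two continuous derivatives, a uniform continuity property of the Hessian of the log-density, and finite Fisher information.

The gain of the MLE over the OLSE grows with the information. The theorem therefore stops where the gain is largest, and each of the three efficiency curves of BL ends at a shape parameter where the information diverges.

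For sums of independent variables, finite variance is sufficient for a normal limit, and the exact condition is membership in the normal domain of attraction. Our goal is the corresponding exact condition for the MLE.

### 1.2 Likelihood estimation with a non-smooth error density: literature review

Le Cam (1970) replaced classical smoothness by differentiability in quadratic mean. For several parameters, the standard theorems on the MLE also control the oscillation of the likelihood. They assume a Lipschitz log-density (van der Vaart, 1998, Theorem 5.39) or a bound on increments whose exponent exceeds the dimension (Ibragimov and Has'minskii, 1981).

Normal limits with infinite information are known for particular singularities. Woodroofe (1972) obtained the rate $\sqrt{n\log n}$ for a location family whose density vanishes linearly at an endpoint. Smith (1985) allowed further parameters, and Ibragimov and Has'minskii (1981) treat "almost smooth" densities. Stronger singularities give non-normal limits (Prakasa Rao, 1968; Woodroofe, 1974), and Smith (1994) studied such errors in regression by linear programming. Sarantsev (2026) obtained normal and mixed normal limits at fast rates for Gaussian observations with observed random variances. These results start from a prescribed form of the singularity.

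The principle that local asymptotic normality comes from an asymptotically linear Hellinger geometry is Le Cam's. For non-standard rates, see Strasser (1985), Janssen (1986) and Janssen and Mason (1990). The equivalence of (N) and (L) below is a uniform version of this principle, and we do not claim the idea. General Hellinger rates are due to Wong and Shen (1995), among others. Baraud, Birgé and Sart (2017) obtain them in non-regular regression, up to logarithms, with a different estimator.

We know of no earlier characterization of the noise densities and designs for which the MLE is asymptotically normal.

### 1.3 Contributions and organization of the paper

1. We prove existence and consistency for continuous densities with polynomial decay, with no moment condition on $X$.
2. We prove that $H(2\theta)/H(\theta)\to2$ makes every MLE asymptotically normal and efficient.
3. We prove the converse for regular normalizations. It holds under (A1)–(A7) of BL, and also without shape restrictions under a mild fractional smoothness condition. Neither efficiency, asymptotic linearity nor a particular rate is assumed.
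4. We settle the shape parameters left out of the three examples of BL.

Section 2 contains the results on the MLE and Section 3 the comparison with the OLSE. Appendix A lists the tools we quote. The proofs are in Appendix B.

## 2 ML estimation with a scale family for the noise

### 2.1 Context and assumptions

The dimension $d$ is fixed, and $k=d+1$. We assume throughout:

**(B1)** $X$ and $W$ are independent, and $\mathbb P(b^TX=0)<1$ for every $b\ne0$.

**(B2)** $f$ is continuous, and $f(y)\le C(1+|y|)^{-1-\alpha}$ for some $C,\alpha>0$.

We use the coordinates
$$\theta=(b,t)=(\beta-\beta_0,\ s-s_0)/s\ \in\ \Theta=\mathbb R^d\times(-\infty,1).$$
With $Z=(X,W)$ we have $(Y-\beta^TX)/s=W-\theta^TZ$. Put $g=\sqrt f$ and $z=(x,y)$. Let $\mu$ be the product of the law of $X$ and Lebesgue measure, and let $\|\cdot\|_2$ be the norm of $L_2(\mu)$. Define
$$\xi_\theta(z)=\sqrt{1-t}\;g(y-\theta^Tz),\qquad H(\theta)=\|\xi_\theta-\xi_0\|_2. \tag{1}$$
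Then $H(\theta)$ is the Hellinger distance between the laws of $(X,Y)$ under $(\beta,s)$ and under $(\beta_0,s_0)$. The function $H$ depends only on $f$ and the law of $X$.

The log-likelihood ratio is $L_n(\theta)=2\sum_i\log(\xi_\theta/\xi_0)(Z_i)$. An MLE $\widehat\theta_n$ is any measurable maximizer of $L_n$ over $\Theta$, defined arbitrarily if there is none.

For the converse we need one of the following:

**(U)** $f$ is even and non-increasing on $[0,\infty)$, and $\mathbb E|X|^2<\infty$.

**(S)** $H(\theta)=O(|\theta|^a)$ as $\theta\to0$, for some $a\in(1/2,1]$.

Assumptions (A1)–(A7) of BL imply (B1), (B2) and (U).

### 2.2 Existence

**Theorem 1.** *For every $\delta>0$, almost surely for all large $n$, the set of maximizers of $L_n$ is non-empty, compact and contained in $\{|\theta|<\delta\}$.*

### 2.3 Asymptotic normality of the MLE

#### 2.3.1 Rate of consistency

**Theorem 2.** *Suppose that for some $C,\delta_0>0$ and $a\in(0,1]$,*
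$$H(\lambda\theta)\le C\lambda^aH(\theta)\qquad(0\le\lambda\le1,\ |\theta|\le\delta_0). \tag{2}$$
*If $a>1/2$, or if (U) holds, then $H(\widehat\theta_n)=O_{\mathbb P}(n^{-1/2})$.*

This order is optimal, because two laws at Hellinger distance $O(n^{-1/2})$ cannot be distinguished consistently.

#### 2.3.2 Weak convergence

We call a sequence of invertible $k\times k$ matrices $A_n$ a *regular normalization* if $A_n^{-1}A_{2n}$ converges to an invertible matrix. This includes all sequences $M_1\,\mathrm{diag}(n^{-\rho_j}\ell_j(n))\,M_2$ with slowly varying $\ell_j$ and invertible $M_1,M_2$. Consider three statements.

**(N)** $H(2\theta)/H(\theta)\to2$ as $\theta\to0$.

**(L)** There are invertible $A_n\to0$ and random vectors $\Delta_n\to_d\mathcal N(0,\mathrm{Id})$ such that, for every $R$,
$$\sup_{|u|\le R}\Big|L_n(A_nu)-u^T\Delta_n+\tfrac12|u|^2\Big|\to_{\mathbb P}0. \tag{3}$$

**(M)** There is a regular normalization such that every MLE satisfies
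$$A_n^{-1}(\widehat\beta_n-\beta_0,\ \widehat s_n-s_0)\to_d\mathcal N(0,s_0^2\,\mathrm{Id}).$$

By Theorem 1, the convergence in (M) is equivalent to $A_n^{-1}\widehat\theta_n\to_d\mathcal N(0,\mathrm{Id})$.

**Theorem 3.** *Assume (B1) and (B2).*

*(a) Statements (N) and (L) are equivalent, and they imply (M) and (S). Under (N) there are invertible $A_n\to0$ with*
$$4nH^2(A_nu)\to|u|^2\qquad(u\in\mathbb R^k). \tag{4}$$
*For every such sequence, (3) holds and every MLE satisfies $A_n^{-1}\widehat\theta_n=\Delta_n+o_{\mathbb P}(1)$.*

*(b) If (U) or (S) holds, then (M) implies (N).*

The representation in (a) is efficiency in the sense of Hájek and Le Cam. Thus, in the framework of BL, an MLE that satisfies (M) is automatically efficient. Part (a) also gives $2L_n(\widehat\theta_n)\to_d\chi^2_k$, so likelihood ratio confidence regions can be used without computing $A_n$.

Condition (N) can be checked separately on the noise and the design. Let $h(v,t)$ denote the function $H$ when $d=1$ and $X\equiv1$.

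**Proposition 1.** *Condition (N) holds if $h$ satisfies it and*
$$\mathbb P(|b^TX|>1)=o\big(\mathbb E\min\{(b^TX)^2,1\}\big)\qquad(b\to0). \tag{5}$$

Condition (5) is the domain of attraction condition of Hahn and Klass (1980). It is weaker than $\mathbb E|X|^2<\infty$.

Put $h_1(v)=h(v,0)$, $h_2(v)=h(0,v)$ and $I_i(v)=4h_i^2(v)/v^2$. The functions $I_1$ and $I_2$ measure the information on location and scale at resolution $v$.

**Corollary 1.** *Let $f$ be even and $\Sigma=\mathbb E[XX^T]$ finite. Then (N) holds if and only if $I_1$ and $I_2$ are slowly varying as $v\downarrow0$. In that case, for positive $\tau_{i,n}\to0$ with $n\tau_{i,n}^2I_i(\tau_{i,n})\to1$,*
$$\Big(\frac{\widehat\beta_n-\beta_0}{\tau_{1,n}},\ \frac{\widehat s_n-s_0}{\tau_{2,n}}\Big)\to_d\mathcal N\big(0,\ s_0^2\,\mathrm{diag}(\Sigma^{-1},1)\big).$$

**Remark 1.** Under the assumptions of BL, $g$ is absolutely continuous and $(1+|y|)g'\in L_2$. Then $I_1(0+)=\int f'^2/f$ and $I_2(0+)=\int y^2f'^2/f-1$, and Corollary 1 gives their Theorem 3.

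**Remark 2.** Let $\zeta$ have density $|\mathcal Fg|^2/(2\pi)$, where $\mathcal F$ is the Fourier transform. By Plancherel's theorem, $h_1^2(v)=2\mathbb E(1-\cos v\zeta)$. Hence $I_1(v)$ tends to the Fisher information $I(f)=4\mathbb E\zeta^2\in(0,\infty]$. Finite information says that $\zeta$ has finite variance. Slow variation of $I_1$ says that $\zeta$ is in the domain of attraction of the normal law.

## 3 Asymptotic relative efficiency with respect to the OLSE

### 3.1 Asymptotic efficiency

In this section $f$ is even, $\int y^2f=1$ and $\Sigma$ is finite. The OLSE has asymptotic covariance $s_0^2\Sigma^{-1}/n$. Under (N), Corollary 1 shows that the asymptotic covariance of $\widehat\beta_n$ is this matrix multiplied by
$$\eta_n=1/I_1(\tau_{1,n})\ \to\ 1/I(f).$$
When $I(f)=\infty$, the MLE can also be shown to beat the rate $\sqrt n$ in cases with no normal limit.

**Proposition 2.** *If $I(f)=\infty$ and the hypotheses of Theorem 2 hold, then $\sqrt n(\widehat\beta_n-\beta_0)\to_{\mathbb P}0$.*

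### 3.2 Quantifying the gain for some noise distributions

BL consider the unit-variance densities proportional to
$$e^{-c_\gamma|y|^\gamma},\qquad |y|^{\gamma-1}e^{-c_\gamma|y|},\qquad |y|^{\gamma-1}e^{-c_\gamma|y|^\gamma},$$
with $\gamma>0$ in the first family and $\gamma\ge1$ in the others. They compute the efficiency for $\gamma>1/2$, $\gamma>2$ and $\gamma>2$ respectively. For $\gamma=1$ all three are the Laplace density. The next result covers the remaining values.

**Proposition 3.** *At the critical value in the table, the MLE is asymptotically normal and efficient, with the stated $\eta_n$. In the range below it, $\widehat\beta_n$ converges at the stated optimal rate, and the convergence in (M) fails for every normalization, regular or not.*

| Family | Critical $\gamma$ | $\eta_n\sim$ | Range below | Rate of $\widehat\beta_n$ |
|---|---|---|---|---|
| 1 | $1/2$ | $2/(15\log n)$ | $0<\gamma<1/2$ | $n^{-1/(1+2\gamma)}$ |
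| 2 | $2$ | $1/(3\log n)$ | $1<\gamma<2$ | $n^{-1/\gamma}$ |
| 3 | $2$ | $1/\log n$ | $1<\gamma<2$ | $n^{-1/\gamma}$ |

**Remark 3.** Singularities need not be isolated. Let $g(y)=g_0(y)(2+\sum_{j\ge1}2^{-j}\cos2^jy)$, where $g_0\ge0$ is even, smooth, compactly supported and normalized so that $\int g^2=1$. This function is nowhere differentiable on $\{g_0>0\}$, but its second differences with step $v$ are uniformly $O(|v|)$ (Zygmund, 1945). Hence $|h_i(2v)-2h_i(v)|\le C|v|$. Also $h_i(v)/|v|\to\infty$, since otherwise weak compactness in $L_2$ would make $g$ absolutely continuous away from $0$. So $h_i(2v)/h_i(v)\to2$, and the proof of Corollary 1 gives (N).

## 4 Conclusions

Within the framework of BL, one condition on the Hellinger distance decides whether the MLE is asymptotically normal under a regular normalization, and (4) supplies the normalization. We do not know whether the converse remains true for arbitrary normalizations, or when both (U) and (S) fail.

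## Appendix A: Notation and some tools

We write $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$ for the empirical process of the $Z_i$, $\|A\|$ for the operator norm, and $e_1,\dots,e_k$ for the standard basis. Positive constants $c,C$ may change from line to line. For $\phi\in L_2(\mu)$,
$$\mathbb P(\phi/\xi_0)=\int\phi\,\xi_0\,d\mu,\qquad \mathbb P(\phi/\xi_0)^2\le\|\phi\|_2^2.$$
For a class $\mathcal G$ with envelope $F$, put $\mathcal J(\delta)=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,L_2(\mathbb P))}\,d\varepsilon$. We use four published results.

**(E1)** $\mathbb E\|\mathbb G_n\|_{\mathcal G}\le C\mathcal J(\sqrt{\mathbb PF^2})$ (van der Vaart, 1998, Corollary 19.35).

**(E2)** If all members of $\mathcal G$ are bounded by $M$ and have second moment less than $\delta^2$, then $\mathbb E\|\mathbb G_n\|_{\mathcal G}\le C\mathcal J(\delta)\{1+M\mathcal J(\delta)/(\delta^2\sqrt n)\}$ (ibid., Lemma 19.36).

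**(E3)** If $\mathcal G$ is VC-subgraph, then $\mathbb E\|\mathbb G_n\|_{\mathcal G}\le C\sqrt{\mathbb PF^2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). VC classes of sets obey the uniform strong law.

**(E4)** There are universal $c_1,\dots,c_4>0$ with the following property (Wong and Shen, 1995, Theorem 1). Let a class of densities have Hellinger bracketing numbers $N(\cdot)$ with $\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\sqrt{\log N(v/c_3)}\,dv\le c_4\sqrt n\varepsilon^2$. Then, with probability at least $1-4e^{-c_2n\varepsilon^2}$, all members at Hellinger distance at least $\varepsilon$ from the true density have log-likelihood ratio below $-c_1n\varepsilon^2$.

## Appendix B: Proofs

### B.1 Proofs for Section 2

**Preliminaries.** By (B1) and compactness of the sphere, there is $c_0>0$ with
$$\mathbb P(|b^TX|>c_0|b|)\ge c_0\qquad(b\ne0). \tag{6}$$
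The set $\Theta$ is a group under $\theta\circ\theta'=(1-t')\theta+\theta'$, and the inverse of $\theta$ is $-\theta/(1-t)$. The map $T_\theta\phi(z)=\sqrt{1-t}\,\phi(x,y-\theta^Tz)$ is an order-preserving isometry of $L_2(\mu)$ with $T_\theta\xi_{\theta'}=\xi_{\theta\circ\theta'}$. Therefore
$$\|\xi_{\theta\circ\theta'}-\xi_\theta\|_2=H(\theta'),\quad H(\theta\circ\theta')\le H(\theta)+H(\theta'),\quad H(-\theta/(1-t))=H(\theta). \tag{7}$$
If $|u|,|v|\le R$ and $R\|A\|\le1/2$, then
$$Av=Au\circ Aw\quad\text{with}\quad|w-(v-u)|\le2R\|A\|\,|v-u|\le|v-u|. \tag{8}$$
Indeed, take $w=v-u+u\,(t_v-t_u)/(1-t_u)$, where $t_u$ is the last coordinate of $Au$.

**Lemma 1.** *$H$ is continuous and vanishes only at $0$. Moreover, $H(\theta)\ge c|\theta|$ for $|\theta|\le3/4$.*

*Proof.* Continuity follows from Scheffé's lemma. If $H(\theta)=0$, the law of $W$ is invariant under $y\mapsto(1-t)y-b^Tx$ for almost every $x$. Iterating this map or its inverse shows that it must be the identity. So $\theta=0$ by (B1).

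Let $c$ be the minimum of $H$ on the annulus $1/4\le|\theta|\le3/4$. For $0<|\theta|<1/4$, the group powers of $\theta$ are positive multiples of $\theta$. While their norm is below $1/4$, it increases at each step by between $3|\theta|/4$ and $5|\theta|/4$. So some power of order $m\le1/|\theta|$ lies in the annulus, and $c\le mH(\theta)$. ∎

**Proof of Theorem 1.** Put $\lambda=1-t$. By (B2), $\mathbb E|\log f(W)|<\infty$, and
$$\mathbb P_n\log\xi_\theta^2\le\log(C\lambda)-\frac{1+\alpha}n\sum_i\log(1+|\lambda W_i-b^TX_i|).$$
We make this bound smaller than $\mathbb E\log f(W)-1$ outside a fixed compact set, almost surely for large $n$. This is immediate for $\lambda\le\lambda_0$ with $\lambda_0$ small.

The slabs $\{|y-v^Tx|\le\varepsilon\}$, $v\in\mathbb R^d$, form a VC class and have probability at most $C\varepsilon$. For small $\varepsilon$, each of them eventually misses at least a fixed fraction $q>1/(1+\alpha)$ of the sample. The bound is then at most $\log(C\lambda)-q(1+\alpha)\log(1+\lambda\varepsilon)$. This handles $\lambda\ge\lambda_1$ with $\lambda_1$ large.

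By (6), for large $M$ each set $\{|v^Tx|>c_0,\ |y|\le M\}$ with $|v|=1$ eventually contains a fraction $c_0/2$ of the sample. So for $\lambda\le\lambda_1$ the bound tends uniformly to $-\infty$ as $|b|\to\infty$.

On the remaining compact set, $\log\xi_\theta^2$ is bounded above and upper semicontinuous in $\theta$. By Lemma 1 its expectation is maximal only at $0$. Wald's covering argument gives $\sup_{|\theta|\ge\delta}L_n(\theta)<0$ eventually. Since $L_n(0)=0$ and the likelihood is continuous, the theorem follows. ∎

For $a\in(0,1]$, call an invertible matrix $A$ *$(r,a)$-controlled* if $\|A\|\le1/(8\sqrt k)$ and $H(Au)\le r|u|^a$ for $|u|\le1$. By Lemma 1, and by (7) and (8) with steps of length at most $1/2$, such a matrix satisfies
$$\|A\|\le Cr,\qquad H(Au)\le Cr(|u|^a+|u|)\quad\text{for }|u|\,\|A\|\le1/2. \tag{9}$$
Write $G_\theta(z)=g(y-\theta^Tz)$. In the next two lemmas, constants do not depend on $A$, $r$ or $n$.

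**Lemma 2.** *Let $A$ be $(r,a)$-controlled with $a>1/2$. For $\delta\le1$,*
$$\Big\|\sup_{|u|,|v|\le1,\ |u-v|\le\delta}|\xi_{Au}-\xi_{Av}|\Big\|_2\le Cr\delta^{a-1/2}.$$
*For $\varepsilon\le1$, the class $\{\xi_{Au}:|u|\le1\}$ is covered by $(C/\varepsilon)^{k/a}$ brackets of size $r\varepsilon$ in $L_2(\mu)$.*

*Proof.* By (7)–(9), $\|G_{Au}-G_{Av}\|_2\le Cr|u-v|^a$ for $|u|,|v|\le\sqrt k$. Divide the segment $\{\lambda e_j:|\lambda|\le\sqrt k\}$ into $2^i$ equal parts. The largest of the corresponding increments of $G_{Au}$ has norm at most $Cr2^{i/2-ia}$. Since $g$ is continuous, dyadic chaining gives the first bound for $G$ on each of these $k$ segments.

The segments suffice. Given $z$, choose $j$ maximizing $|(A^Tz)_j|$. Then $(Au)^Tz=\lambda(u)(Ae_j)^Tz$ for a linear form $\lambda$ of norm at most $\sqrt k$, so $G_{Au}(z)=G_{\lambda(u)Ae_j}(z)$. This proves the bound for $G$ on the ball. The factor $\sqrt{1-t}$ adds at most $C\|A\|\delta(1+r)\le Cr\delta$.

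The matrix $\delta A$ is $(r\delta^a,a)$-controlled, so $F_\delta=\sup_{|w|\le\delta}|\xi_{Aw}-\xi_0|$ has norm at most $Cr\delta^a$. By (8), $|\xi_{Av}-\xi_{Au}|\le T_{Au}F_\delta$ for $u,v$ in the unit ball with $|v-u|\le\delta/2$. A $\delta/2$-net now gives the brackets. ∎

**Lemma 3.** *Let $A$ be $(r,a)$-controlled with $r\ge n^{-1/2}$. If $a>1/2$ or (U) holds, then*
$$\mathbb P\big(\exists\,|u|\le1:\ H(Au)\ge\varepsilon,\ L_n(Au)\ge0\big)\le Cr/(\sqrt n\,\varepsilon^2).$$

*Proof.* From $\log x\le x-1$ we get
$$L_n(\theta)\le2\sqrt{n(1-t)}\ \mathbb G_n(G_\theta/\xi_0)-nH^2(\theta).$$
It is thus enough to show $\mathbb E\sup_{|u|\le1}|\mathbb G_n(G_{Au}/\xi_0)|\le Cr$. For $a>1/2$ this follows from Lemma 2 and (E1), as $\mathbb G_n1=0$. Assume (U). Let $\sigma\le\|A\|$ be the largest norm of the $b$-component of $Au$ over $|u|=1$, attained at $u^*$.

*Step 1: increments of $g$.* For all $v>0$,
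$$\sqrt v\,[g(v/2)-g(v)]\le Cr[(v/\sigma)^a+v/\sigma]. \tag{10}$$
To see this, put $\lambda=2v/(c_0\sigma)$ and $\theta=\lambda Au^*$. If $\lambda\|A\|>1/2$, then $rv/\sigma\ge c$, while the left side is at most $1$. Otherwise, $G_0-G_\theta\ge g(v/2)-g(v)$ on $\{|b^Tx|>2v,\ |y|\le v/2\}$. This set has measure at least $c_0v$ by (6). Since $\|G_\theta-G_0\|_2\le CH(\theta)$ by Lemma 1, (9) gives (10).

*Step 2: the density without its peak.* Let $\bar g=\min(g,g(\sigma))$. Summing (10) over dyadic $v\ge\sigma$ gives $\bar g(0)-\bar g(y)\le Cr\sqrt{|y|}/\sigma$.

For $|u|\le1$, the point $y-(Au)^Tz$ lies between $y\pm\sqrt k(Ae_j)^Tz$, with $j$ as in Lemma 2. This interval avoids $0$ if $|y|>2\sqrt k\sigma|x|$. By unimodality, $|\bar g(y-(Au)^Tz)-\bar g(y)|$ is at most
$$\sum_{j,\pm}|G_{\pm\sqrt kAe_j}-G_0|+[\bar g(0)-\bar g(y)]\,1\{|y|\le2\sqrt k\sigma|x|\}.$$
This function has norm at most $Cr$, because $\mathbb E|X|^2<\infty$.

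The subgraphs of $\bar g(y-\theta^Tz)$ are intersections of two half-spaces after a fixed change of variables. Their VC index is therefore bounded in terms of $k$, and it is unchanged by subtracting $\bar g(y)$ and dividing by $\xi_0$. The single function $\bar g/g-1$ has $L_2(\mathbb P)$ norm at most $\|g-\bar g\|_2$, which is at most $Cr$ by summing (10) over dyadic $v\le\sigma$. By (E3), $\bar g$ contributes at most $Cr$.

*Step 3: the peak.* Fix $y_0>0$ with $g(y_0)>0$. The functions $(g-\bar g)(y-(Au)^Tz)1\{|y|>y_0\}/g(y)$ also form a VC-subgraph class. Its envelope $g(0)1\{y_0<|y|\le2\sigma(1+|x|)\}/g(y)$ has second moment at most $C\sigma^2$. So it contributes at most $Cr$.

For the rest, use $g-\bar g=\int_0^\sigma1\{|\cdot|<v\}\,d(-g)(v)$. The remaining contribution is at most $\int_0^\sigma D\,d(-g)$, where
$$D(v)=\mathbb E\sup_{|u|\le1}\big|\mathbb G_n\big(1\{|y-(Au)^Tz|<v,\ |y|\le y_0\}/g(y)\big)\big|.$$
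The slabs here have the form $\{|y-p^Tx|<v'\}$ with $|p|\le2\sigma$ and $v'\le2v$. Each has probability at most $Cv$. Letting $(p,v')$ vary by $\delta$ gives a bracket of probability at most $C\delta$. Hence (E2) yields
$$D(v)\le C(\sqrt{v\ell}+\ell/\sqrt n),\qquad \ell=1+\log(\sigma/v).$$
If $nv\ge(v/\sigma)^{a/2}$, this is at most $C\sqrt v(\sigma/v)^{a/2}$.

Suppose instead that $nv<(v/\sigma)^{a/2}$. Each slab lies in one of $(C\sigma/v)^k$ sets of probability at most $Cv$. For $m\ge2k/a$, the probability that one of these contains $m$ observations is at most
$$(C\sigma/v)^k(Cnv)^m/m!\le C^{k+m}/m!.$$
The largest count thus has bounded expectation, and $D(v)\le C/\sqrt n$.

In both cases $D(v)\le C\sqrt v(\sigma/v)^{a/2}+C/\sqrt n$. Integrating over dyadic intervals with (10) gives the bound $Cr\sum_{j\ge0}2^{-ja/2}+C/\sqrt n\le Cr$. ∎

**Proof of Theorem 2.** We may take $\delta_0\le1/2$. The set $K_r=\{|\theta|\le\delta_0:H(\theta)\le r\}$ is a compact neighbourhood of $0$ of radius at most $Cr$. As in Auerbach's lemma, choose $\theta_1,\dots,\theta_k\in K_r$ maximizing the absolute determinant, and put $A(r)=\sqrt k\,[\theta_1,\dots,\theta_k]$. By Cramer's rule,
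$$K_r\subset\{A(r)u:|u|\le1\}. \tag{11}$$

For small $r$, the matrix $A(r)$ is $(Cr,a)$-controlled. Indeed, (2) and (7) give $H(\lambda\theta_j)\le Cr|\lambda|^a$ for $|\lambda|\le1/2$. Moreover,
$$\lambda_1\theta_1\circ\dots\circ\lambda_k\theta_k=\sum_j\lambda_j\theta_j\prod_{i>j}(1-\lambda_it_i).$$
Solving from $j=k$ downwards, $A(r)u$ is such a product with $|\lambda_j|\le2\sqrt k|u|$ when $|u|\le1/(4\sqrt k)$. So $H(A(r)u)\le Cr|u|^a$ for these $u$, and (8) extends the bound to $|u|\le1$.

By Lemma 3, the probability that $\widehat\theta_n\in K_r\setminus K_{r/2}$ is at most $C/(r\sqrt n)$. The sum over those $r=2^jM/\sqrt n$, $j\ge1$, that are below a fixed threshold is at most $C/M$. Theorem 1 excludes larger distances. ∎

**Lemma 4.** *Let $n$ run through an infinite set, let $A_n$ be $(Cn^{-1/2},a)$-controlled, and put $V_n(u)=nH^2(A_nu)$.*

*(i) $(V_n)$ is relatively compact for locally uniform convergence. For every limit $V$, $\sqrt V$ is even and subadditive.*

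*(ii) Suppose that $a>1/2$, $V_n\to V$ and $V(2u)=4V(u)$ for all $u$. Then $V(u)=u^TJu/4$ for a positive semidefinite $J$, and uniformly on compact sets,*
$$L_n(A_nu)=u^T\Delta_n-\tfrac12u^TJu+o_{\mathbb P}(1),\qquad\Delta_n\to_d\mathcal N(0,J).$$
*If also $J$ is invertible and $A_n^{-1}\widehat\theta_n$ is tight, then $A_n^{-1}\widehat\theta_n=J^{-1}\Delta_n+o_{\mathbb P}(1)$.*

*Proof.* Put $\phi_n(u)=\sqrt n(\xi_{A_nu}-\xi_0)$. By (7)–(9), the maps $\phi_n$ are equicontinuous on compact sets. When $V_n\to V$, they also satisfy $\|\phi_n(v)-\phi_n(u)\|_2^2\to V(v-u)$. This gives (i).

In (ii), the parallelogram identity gives
$$\|\phi_n(u+v)+\phi_n(u-v)-2\phi_n(u)\|_2^2\to4V(v)-V(2v)=0.$$
As $\phi_n(0)=0$, the map $\phi_n$ is asymptotically additive. Put $\psi_n=(\phi_n(e_j))_{j\le k}$ and $\chi_n(u)=\phi_n(u)-u^T\psi_n$. Then $\|\chi_n(u)\|_2\to0$ for rational $u$. Lemma 2, applied to $RA_n$ with a finite rational net, gives
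$$\Big\|\sup_{|u|\le R}|\chi_n(u)|\Big\|_2\to0\qquad\text{for every }R. \tag{12}$$
In particular $J_n=4\int\psi_n\psi_n^Td\mu$ converges to a matrix $J$ with $V(u)=u^TJu/4$.

Positivity of densities supplies the Lindeberg condition. We have $\phi_n(u)\ge-\sqrt n\xi_0$. At a point where $|\psi_n|>\varepsilon\sqrt n\xi_0$, the choice $u=-2\psi_n/(\varepsilon|\psi_n|)$ therefore gives $\chi_n(u)\ge|\psi_n|/\varepsilon$. By (12),
$$\int_{|\psi_n|>\varepsilon\sqrt n\xi_0}|\psi_n|^2d\mu\to0.$$
This includes the integral over $\{\xi_0=0\}$. Also $\mathbb P(\psi_{n,j}/\xi_0)=-V_n(e_j)/(2\sqrt n)\to0$. Hence $\Delta_n=2\mathbb G_n(\psi_n/\xi_0)\to_d\mathcal N(0,J)$.

Let $R_i(u)=(\xi_{A_nu}/\xi_0)(Z_i)-1$. The Lindeberg condition and (12) give $\max_i|R_i(u)|\to0$ and $\sum_iR_i(u)^2\to V(u)$ in probability, uniformly for $|u|\le R$. Furthermore,
$$2\sum_iR_i(u)=u^T\Delta_n-V_n(u)+2\mathbb G_n(\chi_n(u)/\xi_0).$$
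The last term tends to zero uniformly, by (E1), (12) and the bracketing bound of Lemma 2. Expanding $2\sum_i\log(1+R_i)$ proves the formula for $L_n$. Comparing its values at $A_n^{-1}\widehat\theta_n$ and $J^{-1}\Delta_n$ proves the last claim. ∎

**Lemma 5.** *If invertible $A_n\to0$ satisfy (4) locally uniformly along $n=2^j$, then $H(\lambda\theta)/H(\theta)\to|\lambda|$ as $\theta\to0$, for every real $\lambda$.*

*Proof.* Eventually $\|A_{2n}^{-1}A_n\|\le2$. Otherwise, along a subsequence, there are $|u_n|\le1/2$ with $|A_{2n}^{-1}A_nu_n|=1$. Then $8nH^2(A_nu_n)$ would tend to $1$ and have upper limit at most $1/2$.

For small $\theta\ne0$, take the first $n=2^j$ with $|A_n^{-1}\theta|\ge1$. Then $|A_n^{-1}\theta|\le2$, and $n\to\infty$ as $\theta\to0$. Apply (4) at $A_n^{-1}\theta$ and $\lambda A_n^{-1}\theta$. ∎

**Proof of Theorem 3(a).** Assume (L), and let $u_n\to u$. The variables $e^{L_n(A_nu_n)/2}$ are bounded in $L_2$, so their expectations $(1-H^2(A_nu_n)/2)^n$ tend to $e^{-|u|^2/8}$. Thus (4) holds locally uniformly, and Lemma 5 gives (N).

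Assume (N), and let $a=3/4$. For some $\delta_0\le1/4$ we have $H(\theta/2)\le2^{-a}H(\theta)$ when $|\theta|\le\delta_0$. Given $\lambda\in(0,1]$, choose $j\ge0$ with $2^{-j}\le\lambda<2^{1-j}$. Then $\lambda\theta=\lambda'\theta\circ2^{-j}\theta$ with $0\le\lambda'\le2\lambda/3$, so
$$H(\lambda\theta)\le\lambda^aH(\theta)+H(\lambda'\theta).$$
Iteration gives (2), and hence (S).

Put $\widetilde A_n=A(n^{-1/2})$. By (2) and (11), $\widetilde A_n^{-1}\theta_n$ is bounded whenever $\theta_n\to0$ and $nH^2(\theta_n)$ is bounded. By Theorems 1 and 2, $\widetilde A_n^{-1}\widehat\theta_n$ is tight.

Apply Lemma 4 to $\widetilde A_n$. Every limit $V$ satisfies $V(2u)=4V(u)$ by (N), and $V(u)\ge1$ for $|u|>1$ by (11). So every limit of $J_n$ is invertible, and $\widetilde A_nJ_n^{-1/2}$ satisfies (4).

Now let $A_n\to0$ be any invertible sequence satisfying (4). Then $\widetilde A_n^{-1}A_n$ is bounded, so $A_n$ is $(Cn^{-1/2},a)$-controlled and (4) is locally uniform. This in turn forces $A_n^{-1}\widetilde A_n$ to be bounded. Lemma 4 gives (3) and the representation of the MLE.

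Finally, $\sqrt2A_{2n}$ also satisfies (4). Hence $O_n=\sqrt2A_n^{-1}A_{2n}$ is bounded and $O_n^TO_n\to\mathrm{Id}$. Along each chain $m,2m,4m,\dots$ with $m$ odd, successively multiply the matrices on the right by orthogonal matrices so that each $O_n$ becomes symmetric positive definite. This preserves (4) and gives $O_n\to\mathrm{Id}$, proving (M). ∎

**Lemma 6.** *Under (U) or (S), $\mathbb P(nH^2(\widehat\theta_n)\le C\log n)\to1$ for some $C$.*

*Proof.* By Theorem 1 and (E4), it suffices that $\{\xi_\theta:|\theta|\le c\}$ have polynomial bracketing numbers. Under (S), apply Lemma 2 to $c\,\mathrm{Id}$.

Under (U), for $|\theta|\le\delta$ the function $G_\theta$ lies between
$$G_-=g((1+\delta)|y|+\delta|x|)\quad\text{and}\quad G_+=g\big(((1-\delta)|y|-\delta|x|)_+\big).$$
We have $\|G_+-G_-\|_2^2\le\int(G_+^2-G_-^2)d\mu\le C\delta$. Thus $\sup_{|\theta|\le\delta}|\xi_\theta-\xi_0|$ has norm at most $C\sqrt\delta$. Transport it by $T_\theta$ as in Lemma 2. ∎

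**Proof of Theorem 3(b).** We use the MLE that breaks ties lexicographically in $(s,\beta)$, and write $\widehat u_n=A_n^{-1}\widehat\theta_n$. Consistency and non-degeneracy of the limit imply $A_n\to0$.

*Step 1: lower bounds on $H$.* This MLE is equivariant. Up to an event of vanishing probability, its law under $\theta$ is that of $\theta\circ\widehat\theta_n$ under $0$. So the law of $\widehat u_n$ under $A_nu_n$ is that of $(1+o_{\mathbb P}(1))u_n+\widehat u_n$ under $0$.

The affinity $\int\sqrt{dP\,dQ}$ is at most $\sqrt{P(E)}+\sqrt{Q(E^c)}$ for any event $E$. Taking $E=\{u^T\widehat u_n>|u|^2/2\}$ gives $\limsup(1-H^2(A_nu)/2)^n\le2e^{-|u|^2/16}$. If $|u_n|\to\infty$, the two laws are asymptotically singular. Therefore
$$\liminf nH^2(A_nu)\ge|u|^2/8-2,\qquad nH^2(A_nu_n)\to\infty\ \text{ if }|u_n|\to\infty. \tag{13}$$
This step uses neither regularity of $A_n$ nor (U) or (S).

*Step 2: comparing sample sizes.* From now on $n$ is a power of $2$. Let $B=\lim A_n^{-1}A_{2n}$, and let $\Lambda$ be the spectral radius of $B^{-1}$. Choose $\rho>1/2$ with $\Lambda<2^\rho$.

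Under (S) we can and do take $\rho<1$. Indeed, (S) and (13) give $\|A_n^{-1}\|\le Cn^{1/(2a)}$. For a bound in the other direction we use Perron's cone argument. Split $\mathbb R^k=E_1\oplus E_2$ into invariant subspaces of $B^{-1}$, with $E_1$ belonging to the eigenvalues of modulus $\Lambda$. For small $\varepsilon$, choose norms in which $B^{-1}$ multiplies lengths by at least $\Lambda-\varepsilon$ on $E_1$ and by at most $\Lambda-3\varepsilon$ on $E_2$. For large $n$, $A_{2n}^{-1}A_n$ preserves the cone $\{|x_2|\le|x_1|\}$ and multiplies $|x_1|$ there by at least $\Lambda-2\varepsilon$. So $\|A_{2^j}^{-1}\|\ge c(\Lambda-2\varepsilon)^j$, whence $\Lambda\le2^{1/(2a)}<2$.

In all cases, $\|A_{2^jn}^{-1}A_n\|\le C2^{\rho j}$ for large $n$ and all $j\ge0$. With $\omega_n=\sup_{|u|\le1}H(A_nu)$, this gives
$$H(A_nu)\le\omega_{2^jn}\qquad\text{for }|u|\le c2^{-\rho j}. \tag{14}$$
Consequently, for $0<\kappa\le1/2$ and large $n$,
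$$\omega_{2^jn}\le r2^{-\kappa j}\ \text{ for all }j\ge0\quad\Longrightarrow\quad A_n\text{ is }(Cr,\kappa/\rho)\text{-controlled}. \tag{15}$$

*Step 3: $\omega_n=O(n^{-1/2})$.* Suppose that $\mathbb P(|\widehat u_n|\le1,\ H(\widehat\theta_n)>\varepsilon_n)\to0$ along some sequence. The normal law charges every ball, so $\{|u|\le1:H(A_nu)\le\varepsilon_n\}$ becomes dense in the unit ball. By (7) and (8), there are $\delta_n\to0$ with
$$\omega_n\le\varepsilon_n+\sup_{|u|\le\delta_n}H(A_nu). \tag{16}$$
First take $\varepsilon_n=C\sqrt{\log n/n}$ from Lemma 6. By (14), $\omega_n\le\varepsilon_n+\omega_{2n}$ for large $n$. Since $\omega_n\to0$, iteration gives $\omega_n\le C\sqrt{\log n/n}$.

To remove the logarithm we use the device of Pólya peaks. Fix $\kappa\in(0,1/2)$, with $\kappa/\rho>1/2$ in case (S). Suppose that $\sqrt n\omega_n\to\infty$ along a subsequence. Replace each of its terms $n$ by a maximizer of $m^\kappa\omega_m$ over $m\in\{n,2n,\dots\}$, which exists because $m^\kappa\omega_m\to0$. Along the new sequence, we still have $\sqrt n\omega_n\to\infty$, and $\omega_{2^jn}\le2^{-\kappa j}\omega_n$ for all $j$.

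By (15), $A_n$ is $(C\omega_n,\kappa/\rho)$-controlled. Lemma 3 then allows $\varepsilon_n=\omega_n/2$ in (16). We obtain $\omega_n\le\omega_n/2+C\omega_n\delta_n^{\kappa/\rho}$, a contradiction.

*Step 4: the limits of $V_n$.* By Step 3 and (15), $A_n$ is $(Cn^{-1/2},1/(2\rho))$-controlled. Let $\mathcal V$ be the compact set of limits of $V_n$ given by Lemma 4(i). For $V\in\mathcal V$, Fekete's subadditive lemma shows that
$$q_V(u)=\lim_{\lambda\to\infty}\lambda^{-2}V(\lambda u)$$
exists. The convergence is locally uniform, since $|\sqrt{V(\lambda u)}-\sqrt{V(\lambda v)}|\le C(1+\lambda|u-v|)$. By (13),
$$|u|^2/8\le q_V(u)\le C|u|^2\qquad(V\in\mathcal V). \tag{17}$$

Put $Q=(\sqrt2B)^{-1}$. Replacing $n$ by $n/2$ or $2n$ shows that $\Psi V=\frac12V(\sqrt2Q\,\cdot)$ defines a bijection of $\mathcal V$. We have $q_{\Psi^jV}=q_V(Q^j\cdot)$, so by (17) the powers $Q^j$, $j\in\mathbb Z$, are bounded.

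This has two consequences. First, $\Lambda=\sqrt2$. We may therefore take $\rho=3/4$ in (15), and $A_n$ is $(Cn^{-1/2},2/3)$-controlled. Second, $Q^j\to\mathrm{Id}$ along some sequence $j\to\infty$. Along it,
$$\Psi^jV=2^{-j}V(2^{j/2}Q^j\cdot)\to q_V.$$
Hence $q_V$ itself belongs to $\mathcal V$.

Apply Lemma 4(ii) along a subsequence with $V_n\to q_V$. It gives $q_V(u)=u^TJu/4$, where $J$ is invertible by (17), and $\widehat u_n\to_d\mathcal N(0,J^{-1})$. By (M), $J=\mathrm{Id}$. Thus $q_V(u)=|u|^2/4$ for every $V\in\mathcal V$, and $Q$ is orthogonal.

By subadditivity, $4^{-j}U(2^ju)$ decreases to $|u|^2/4$ for each $U\in\mathcal V$. By Dini's theorem the convergence is uniform in $U\in\mathcal V$ and bounded $u$. Every $V\in\mathcal V$ equals $\Psi^{2j}U_j$ for some $U_j\in\mathcal V$, so
$$V(u)=4^{-j}U_j(2^jQ^{2j}u)\to|u|^2/4.$$
Thus (4) holds locally uniformly along the powers of $2$, and Lemma 5 gives (N). ∎

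**Proof of Proposition 1.** We have $H^2(b,t)=\mathbb Eh^2(b^TX,t)$ and $h^2\le2$. Given $\varepsilon>0$, there is thus $\delta>0$ such that, for $|t|\le\delta$,
$$|H^2(2\theta)-4H^2(\theta)|\le\varepsilon H^2(\theta)+8\,\mathbb P(|b^TX|>\delta).$$
For $|t|\le1/2$ we have $h^2(v,t)\ge c\min(v^2,1)$, by Lemma 1 and because $h^2\to2$ uniformly as $|v|\to\infty$. By (5), applied to $b/\delta$, the last term is $o(H^2(\theta))$. ∎

**Proof of Corollary 1.** Since $(v,t)=(0,t)\circ(v,0)$, $h(v,t)$ is the distance between $g(\cdot-v)-g$ and an even function of norm $h_2(t)$. The odd part of $g(\cdot-v)-g$ has norm $h_1(2v)/2$. Therefore
$$h(v,t)\ge\tfrac12h_1(2v),\qquad|h^2(v,t)-h_1^2(v)-h_2^2(t)|\le h_2(t)\sqrt{4h_1^2(v)-h_1^2(2v)}. \tag{18}$$
Slow variation gives $h_i(2v)/h_i(v)\to2$, with negative $v$ handled by (7). These two limits and (18) imply $h^2\sim h_1^2+h_2^2$ at $0$. So $h$ satisfies (N), and so does $H$ by Proposition 1.

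By Theorem 3(a) and Lemma 5 for $X\equiv1$, $4nh^2(\tau_{1,n}v,\tau_{2,n}w)\to v^2+w^2$. For fixed $w$ this sequence is at most $C(1+v^2)$, by (2) and subadditivity. Dominated convergence gives (4) for $A_n=\mathrm{diag}(\tau_{1,n}\Sigma^{-1/2},\tau_{2,n})$, and the limit law follows.

Conversely, assume (N). By Lemma 5, $I_2$ and $H^2(ve_1)/v^2$ are slowly varying. For a symmetric non-degenerate variable $T$, slow variation of $\mathbb E(1-\cos vT)/v^2$ is equivalent to
$$x^2\mathbb P(|T|>x)=o\big(\mathbb E\min(T^2,x^2)\big)\qquad(x\to\infty),$$
as both characterize the domain of attraction of the normal law (Feller, 1971, XVII.5). So this condition holds for $T=\zeta\,X^{(1)}$, where $X^{(1)}$ is the first coordinate of $X$ and $\zeta$ is as in Remark 2 and independent of $X$. By (6), $\mathbb P(|T|>c_0x)\ge c_0\mathbb P(|\zeta|>x)$. Also $\mathbb E\min(T^2,x^2)\le(1+\mathbb E|X|^2)\,\mathbb E\min(\zeta^2,x^2)$. The condition therefore passes to $\zeta$, and $I_1$ is slowly varying. ∎

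### B.2 Proofs for Section 3

**Proof of Proposition 2.** By (18), $H^2(b,t)\ge\frac14\mathbb Eh_1^2(2b^TX)$. Since $I_1(v)\to\infty$, Fatou's lemma gives $H^2(b,t)/|b|^2\to\infty$ as $b\to0$, uniformly in $t$. Apply Theorems 1 and 2. ∎

**Proof of Proposition 3.** In each case $|g'(y)|\sim c_*|y|^{p-1}$ at $0$. Here $p=\gamma$ for the first family and $p=(\gamma-1)/2$ for the others, so $0<p\le1/2$. Moreover $yg'\in L_2$, so $I_2$ has a finite positive limit.

Split the integral defining $h_1^2(v)$, $v>0$, into three regions. The region $|y|\le Mv$ contributes $O(v^{1+2p})$, and $|y|>\delta$ contributes $O(v^2)$. The middle region contributes $2c_*^2v^2\int_{Mv}^\delta y^{2p-2}dy$, up to a factor arbitrarily close to $1$ when $M$ is large and $\delta$ small.

For $p=1/2$ we obtain $I_1(v)\sim8c_*^2\log(1/v)$. Corollary 1 applies, and $1/\eta_n\sim4c_*^2\log n$. The three critical densities are
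$$\tfrac14\sqrt{120}\,e^{-120^{1/4}\sqrt{|y|}},\qquad3|y|e^{-\sqrt6|y|},\qquad|y|e^{-y^2}.$$
They give $4c_*^2=15/2$, $3$ and $1$.

For $p<1/2$ we obtain $h_1^2(v)\asymp\min(|v|^{1+2p},1)$. By (7), (18) and Lemma 1, $H^2(b,t)\asymp|b|^{1+2p}+t^2$ near $0$. So (2) holds with $a=p+1/2$, and Theorem 2 gives the optimal rate $n^{-1/(1+2p)}$.

Put $D_n=\mathrm{diag}(n^{-1/(1+2p)}\mathrm{Id}_d,n^{-1/2})$, and suppose that $A_n^{-1}\widehat\theta_n\to_d\mathcal N(0,\mathrm{Id})$ for every MLE. Tightness of $D_n^{-1}\widehat\theta_n$ bounds $D_n^{-1}A_n$, and the second part of (13) bounds its inverse. Along a subsequence it converges to an invertible matrix $M_0$. The first part of (13), at $u=M_0^{-1}(b,0)$, gives $c|b|^2-2\le C|b|^{1+2p}$ for every $b$. This is impossible for large $|b|$. ∎
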